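# A Short Exchange Proof for Minimum Feedback Arc Sets of Rank 2 Tournaments

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimum feedback arc set problem on tournaments (MFAST) for sign patterns of rank 2 skew-symmetric matrices. Veerathu and Rajkumar showed that their algorithm `Rank2Rank` solves this case exactly in polynomial time. Their proof, and the later one by Rajkumar, Veerathu and Mir, first decomposes the tournament into an odd number of groups and then optimizes over rankings of the groups. We give a self-contained proof that needs no decomposition. Its one combinatorial step asks whether a node beats more than half of a block of the ranking, and either answer yields a swap that does not increase the cost.

## 1 Introduction

In a tournament, every two nodes are joined by exactly one directed edge. The MFAST problem is to rank the nodes so that as few edges as possible point from a lower ranked node to a higher ranked one. It is NP-hard [1; 3], which makes it natural to look for tractable classes that still allow cycles.

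Rank 2 tournaments form such a class. Their nodes can be placed on a circle so that each node beats those in the half circle ahead of it. The main result of Veerathu and Rajkumar [8, Theorem 8] is that `Rank2Rank`, given only the tournament, finds an optimal ranking in polynomial time. The algorithm recovers the circular order and tries all of its cyclic shifts. The difficulty is to show that one of these $n$ rankings is optimal among all $n!$.

**Our Contributions.** We prove this theorem in full from a single observation: if $z,y,x$ occur in counterclockwise order and $z$ beats $x$, then $y$ beats $x$. This gives an exchange lemma (Lemma 1), and an induction on the number of nodes then shows that some cyclic shift is optimal (Theorem 2). The guarantee for the algorithm follows (Theorem 3). Complete proofs are in the Appendix, and they use no result from the literature.

## 2 Related Work

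The closest work is the original proof [8], which establishes optimality in four stages.

1. Forbidden configurations are used to prove a structure theorem, which partitions the nodes into $2k+1$ groups.
2. Some optimal ranking is shown to keep each group consecutive.
3. The top group is deleted and two other groups are merged, which permits induction on $k$.
4. The resulting ranking is compared with two cyclic shifts through sums of products of group sizes.

Rajkumar, Veerathu and Mir [7] identify rank 2 tournaments with locally transitive tournaments, whose circular structure is classical [2], and they recover the circular order by Quicksort. Their optimality proof also forms $2k+1$ groups, makes them consecutive and inducts on $k$.

We keep three ideas from [8]: the circular picture, deleting the top of the ranking, and the choice of the two cyclic shifts to compare with. What we add is that the comparison can be made for a single node, using only the observation above. This removes the first two stages and the merging in the third, and it replaces the sums in the fourth by a majority test. Swapping adjacent blocks is a standard device in the study of median orders; see [4] for a survey of that subject.

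More recently, Liu, Chen and Yan [6] used block swaps and polygon areas to solve the ranking problem weighted by the entries of the rank 2 matrix. They show that this objective and MFAST can have different optima already on four nodes.

## 3 Preliminaries

We write $i\succ j$, and say that $i$ *beats* $j$, when the tournament $\mathbf T$ has an edge from $i$ to $j$. The sub-tournament induced on a set $S$ is $\mathbf T_S$. A *ranking* of $S$ is a list of its nodes, best first, and juxtaposition denotes concatenation of lists. The *cost* $f(\sigma)$ of a ranking $\sigma$ is the number of edges from a later node of $\sigma$ to an earlier one. A ranking of all the nodes is *MFAST-optimal* if it has minimum cost.

Let $e(P,Q)$ count the edges from $P$ to $Q$. If a block $P$ immediately precedes a block $Q$ in a ranking, swapping them affects only the pairs with one node in each. The swap therefore changes the cost by

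$$e(P,Q)-e(Q,P). \tag{1}$$

A tournament on $n$ nodes belongs to $\mathcal T_2^n$ if there is a real skew-symmetric matrix $\mathbf M$ of rank 2, with nonzero off-diagonal entries, such that $i\succ j\iff M_{ij}>0$. In [8], $\mathbf M$ is obtained by applying a link function to a preference matrix. The link function plays no role here.

## 4 Rank 2 Tournaments

**Geometric Description of $\mathcal T_2^n$:** Let the columns of $\mathbf U\in\mathbb R^{n\times2}$ be an orthonormal basis of the column space of $\mathbf M$, which is also its row space. Then $\mathbf M=\mathbf U(\mathbf U^T\mathbf M\mathbf U)\mathbf U^T$. The middle factor is a $2\times2$ skew-symmetric matrix, so $\mathbf M=\mathbf u\mathbf v^T-\mathbf v\mathbf u^T$ for some $\mathbf u,\mathbf v\in\mathbb R^n$. Writing $(u_i,v_i)=r_i(\cos\theta_i,\sin\theta_i)$ in polar coordinates gives

$$M_{ij}=r_ir_j\sin(\theta_j-\theta_i).$$

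We identify node $i$ with the point at angle $\theta_i$ on the unit circle, and write $-i$ for its antipode. Since $M_{ij}\ne0$ for $i\neq j$, every $r_i$ is positive and no two nodes are equal or antipodal. Taking all arcs counterclockwise, we have

$$i\succ j\iff\text{the arc from } i \text{ to } j \text{ is shorter than }\pi. \tag{2}$$

**Definition 1.** *A* sweep *of a set $S$ of nodes is a list of $S$ in the order met during one counterclockwise turn of the circle, from any starting point.*

The sweeps of $S$ are exactly the cyclic shifts of any one of them.

**Optimality of Sweeps:** Suppose that one node of a sweep is pulled to the front. We can restore a sweep either by putting the node back or by restarting the sweep from that node. The key lemma says that at least one of these repairs does not increase the cost.

**Lemma 1. (Exchange)** *Let $XzY$ be a sweep, where $z$ is a node and the blocks $X,Y$ may be empty. Then*

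$$\min\{f(XzY),\ f(zYX)\}\le f(zXY).$$

Applying the lemma once per node turns any ranking into a sweep.

**Theorem 2.** *Let $\mathbf T\in\mathcal T_2^n$. For every ranking $\sigma$ of a nonempty set $S$ of nodes, some sweep of $S$ has cost at most $f(\sigma)$.*

### 4.1 Solving MFAST on $\mathcal T_2^n$ in Polynomial Time

We restate the algorithm of [8]. It sees only the edges of $\mathbf T$, and the circle is used only in the analysis.

**Algorithm 1** `Rank2Rank` (`R2R`), on input a tournament $\mathbf T$

1. If $\mathbf T$ is acyclic, return its topological order.
2. Choose any triangle $a\succ b\succ c\succ a$, and set
$$A=\{i: c\succ i\succ b\},\qquad B=\{i: a\succ i\succ c\},\qquad C=\{i: b\succ i\succ a\}.$$
3. Let $\sigma_0$ be the concatenation of $\texttt{R2R}(\mathbf T_A)$, $\texttt{R2R}(\mathbf T_B)$ and $\texttt{R2R}(\mathbf T_C)$.
4. Return a cyclic shift of $\sigma_0$ of least cost.

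In [8], the nodes $a,b,c$ are added to $A,B,C$ explicitly. They already satisfy the respective conditions, so the sets are the same.

**Theorem 3. (Main Theorem of [8])** *For every $\mathbf T\in\mathcal T_2^n$, `Rank2Rank` returns an MFAST-optimal ranking. Its running time is polynomial in $n$ on every tournament.*

**Remark.** Theorem 2 also justifies the Quicksort method of [7]. By (2), a pivot $p$ splits the other nodes into the open half circles from $-p$ to $p$ and from $p$ to $-p$. Within each half, every node beats all later ones. Quicksort, placing winners first, therefore returns a sweep, and the best cyclic shift of its output is optimal.

## 5 Conclusion

The correctness of `Rank2Rank` rests on one monotonicity property of the circle and a choice between two block swaps. The forbidden configurations and the group decomposition of rank 2 tournaments are of independent interest, but neither is needed to solve MFAST on this class.

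## A Appendix

### Proof of Lemma 1

Start from $zXY$. If $z$ beats at most half of $X$, swap $z$ and $X$. By (1), $f(XzY)\le f(zXY)$.

Otherwise $z$ beats more than half of $X$. Every $y\in Y$ lies on the arc from $z$ to every $x\in X$, so by (2), $z\succ x$ implies $y\succ x$. Thus every $y\in Y$ also beats more than half of $X$, and $e(X,Y)\le e(Y,X)$. Swap $X$ and $Y$. By (1), $f(zYX)\le f(zXY)$. □

### Proof of Theorem 2

We use induction on $|S|$, the case $|S|=1$ being trivial. Write $\sigma=z\tau$. By induction, some sweep $\tau'$ of $S\setminus\{z\}$ has $f(\tau')\le f(\tau)$. Since $z$ comes first, the edges at $z$ contribute equally to $z\tau'$ and $z\tau$, so $f(z\tau')\le f(\sigma)$.

Insert $z$ into $\tau'$ at its place on the circle. This writes $\tau'=XY$ with $XzY$ a sweep of $S$, and then $zYX$ is also a sweep of $S$. By Lemma 1, one of the two has cost at most $f(zXY)\le f(\sigma)$. □

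### Proof of Theorem 3

**Optimality.** If $\mathbf T$ is acyclic, the output has cost zero. Otherwise it suffices to show that $\sigma_0$ is a sweep of all the nodes, because Step 4 then examines every sweep and Theorem 2 applies.

Write $(p,q)$ for the open arc from $p$ to $q$. By (2), the arcs $(b,c),(c,a),(a,b)$ are each shorter than $\pi$. Their lengths sum to a positive multiple of $2\pi$, so they go around the circle exactly once. The same holds for the antipodal arcs

$$(-b,-c),\qquad(-c,-a),\qquad(-a,-b).$$

Their endpoints are not nodes, so these three arcs partition the nodes.

By (2), $A$ consists of the nodes in $(c,-c)\cap(-b,b)$. This intersection is $(-b,-c)$: placing $b$ at angle $0$ and $c$ at angle $\alpha\in(0,\pi)$, it reads $(\alpha,\pi+\alpha)\cap(\pi,2\pi)=(\pi,\pi+\alpha)$. By symmetry, $B$ and $C$ consist of the nodes in the second and third arcs.

Within an arc shorter than $\pi$, every node beats all later ones. Each recursive call therefore stops at Step 1 and lists its arc counterclockwise. Hence $\sigma_0$ is a sweep.

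**Time Complexity.** Apart from recursion, a call takes $O(n^3)$ time, even if it inspects all triples and evaluates every shift from scratch. In any tournament, $A,B,C$ are nonempty. They are also disjoint, since any two of their definitions require opposite directions for the edge between $i$ and one of $a,b,c$. The recursion tree is thus ternary with at most $n$ leaves, and the total time is $O(n^4)$. For $\mathbf T\in\mathcal T_2^n$ there are at most four calls, and the time is $O(n^3)$. □

### A Weighted Extension

The following is not needed for Theorem 3, but it comes from the same argument. Give each ordered pair of nodes on a circle a weight $w(i,j)$, paid when $j$ is ranked ahead of $i$. Put $m(i,j)=w(i,j)-w(j,i)$, and extend $m$ to blocks by summation. Suppose that

$$m(z,x)\le m(y,x)\quad\text{for all distinct } z,y,x \text{ in counterclockwise order.}$$

Then some sweep has minimum cost. Indeed, (1) becomes $m(P,Q)$. In Lemma 1, either $m(z,X)\le0$ and the first swap works, or $m(Y,X)\ge|Y|\,m(z,X)\ge0$ and the second works. The proof of Theorem 2 is unchanged.

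This covers the circular interval digraphs of [5] that have no 2-cycles. In these digraphs, an edge $i\to k$ forces edges $i\to j\to k$ for every node $j$ on the arc $(i,k)$. Give edges weight 1 and non-edges weight 0. Then $m(z,x)=1$ forces $m(y,x)=1$, and $m(y,x)=-1$ forces $m(z,x)=-1$, which gives the required inequality.
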